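# A Short Proof of the Binomial Block Bootstrap Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the binomial block bootstrap (B3) of Barnes and Dubrawski, which estimates a learner's loss on new clusters after validation samples have leaked into the training set. Their main theorem states that the estimator is consistent and unbiased, and gives its variance. We prove all three statements from two elementary observations. First, the estimator is a fixed linear rule for evaluating polynomials at zero, and one substitution reveals its weights. Second, the mean error of many bootstrap replicates is at most that of a few, and a few replicates rarely draw the same record twice. The argument needs no Vandermonde inverse, truncation or continuity, and it strengthens consistency to convergence in mean.

## 1 Introduction

Cross-validation on clustered data works by holding out whole clusters. When cluster membership has to be inferred, some records land on the wrong side of the split. A classifier meant for new patients, for instance, may be trained on misfiled records of the patient used to test it. Barnes and Dubrawski [1] call this *dependency leakage*.

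For a concrete model, let $P_{\mathcal T}$ and $P_{\mathcal V}$ be the training and validation distributions, and train a learner $f$ on $n$ independent records

$$z_1,\dots,z_n\sim(1-p)P_{\mathcal T}+pP_{\mathcal V}.$$

Write $b(p)$ for its expected loss on a fresh record from $P_{\mathcal V}$. The quantity of interest is $e_0=b(0)$, but the data arrive with leakage $p_0$, which resampling can only increase. The B3 estimator measures the loss at several levels $p\ge p_0$ and solves a linear system for $e_0$. Theorem 3.2 of [1], the guarantee behind that paper's core method, asserts that the result is consistent and unbiased, with an explicit variance.

This paper gives a short, self-contained proof of that theorem. The main point is that the linear system never has to be solved. Its solution for $e_0$ is a weighted sum that evaluates every polynomial of degree at most $n$ at zero. Applying the sum to $b$ proves unbiasedness, and applying it to a product of linear factors gives the variance. Consistency, including the effects of finite datasets and repeated draws, comes down to the limit of a finite sum. The only limit theorem used is the ordinary law of large numbers.

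## 2 Extrapolation from corrupted data

Adding noise in order to extrapolate it away is the idea behind the SIMEX method of Cook and Stefanski [3], later adapted to misclassification [4]. It reappears as zero-noise extrapolation in quantum computing [5]. There the weights are routinely written as Lagrange polynomials at zero, and the variance as the corresponding sum of squares [6, 7]. Lemma 3.1 below is this classical calculation applied to B3.

The closest work is [1] and its sequel [2], which notes that the columns of the B3 matrix are Bernstein polynomials. We know of no proof of the theorem other than the one in the appendix of [1], and we have not had access to that appendix. The variance in [1] is written with elementary symmetric sums, and the paper cites the Vandermonde inversion formula of Macon and Spitzbart [8]. Our comparison with the original route rests on this evidence.

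Resampling estimates of loss are closely related to U-statistics [9], and Dürre and Paindaveine [10] prove consistency of incomplete U-statistics under a first moment. B3 involves two source distributions, repeated draws and a validation set that depends on the draws, so we argue directly. The ingredients are standard: the convexity inequality for means of exchangeable variables [11], the collision bound for sampling with replacement [12], and the grouping by ties familiar from V-statistics. Our contribution is to combine these tools into a brief and complete proof.

## 3 Analysis of the Binomial Block Bootstrap

Section 3.1 fixes the model and the estimator, and Section 3.2 contains the whole proof of the main theorem. Section 3.3 examines the case of an unknown leakage probability. Section 3.4 carries the proof over to the other directions of leakage.

### 3.1 Problem setup

As in [1], we fix one fold and let records leak from validation to training. We observe datasets $\hat{\mathcal T}$ and $\hat{\mathcal V}$ of independent records $(x,y)$. Each record has distribution $P_{\mathcal T}$ or $P_{\mathcal V}$, which we call its *source*. The source is $P_{\mathcal V}$ for all of $\hat{\mathcal V}$ and for a fraction $p_0<1$ of $\hat{\mathcal T}$. Records are distinguished by their indices, even when their values agree.

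The loss $\ell$ and learner $f$ are measurable. The learner may use a random seed, drawn afresh for each fit. Fix a resample size $n\ge1$, written $n'$ in [1], and levels $p_0<p_1<\dots<p_m\le1$ with $m\ge n$. We take $|\hat{\mathcal V}|>n$. Define

$$B_j(p)=\binom nj p^j(1-p)^{n-j},\qquad A_{ij}=B_j(p_i)\qquad(0\le i\le m,\ 0\le j\le n).$$

> **Algorithm 1** The B3 estimator [1]
>
> 1. For each level $i$, set $q_i=(p_i-p_0)/(1-p_0)$ and run $t$ replicates of the following two steps, using fresh randomness each time.
>    - Form $\mathcal T'$ from $n$ independent draws. Each is uniform on $\hat{\mathcal V}$ with probability $q_i$, and uniform on $\hat{\mathcal T}$ otherwise.
>    - Let $\hat b_i$ be the average of $\ell(y,f(x\mid\mathcal T'))$ over $\hat{\mathcal V}\setminus\mathcal T'$.
> 2. Let $\bar b_i$ be the mean of the $t$ values of $\hat b_i$.
> 3. Return the entry $\hat e_0$ of the least-squares solution $\hat e=(A^\top A)^{-1}A^\top\bar b$.

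The pseudocode in [1] has an extra leading factor $A$ in the last step. We follow its text, which solves $Ae=b$ for $e$.

Since $q_i+(1-q_i)p_0=p_i$, the draws at level $i$ independently have source $P_{\mathcal V}$ with probability $p_i$, whatever the dataset sizes. By *infinite data* we mean that every draw yields a fresh record from its source, and that the validation average is an expectation over $P_{\mathcal V}$.

With infinite data, let $e_j$ be the expected loss when exactly $j$ training records, in uniformly random positions, have source $P_{\mathcal V}$. Conditioning on this number gives

$$\mathbb E\,\bar b_i=b(p_i),\qquad b(p)=\sum_{j=0}^n e_jB_j(p). \tag{1}$$

Thus $b$ is a polynomial of degree at most $n$, and

$$b(0)=e_0=\mathbb E_{\mathcal T'\sim P_{\mathcal T}^n}\,\mathbb E_{(x,y)\sim P_{\mathcal V}}\,\ell(y,f(x\mid\mathcal T')).$$

The analysis in [1] takes for granted that expected bootstrap losses exist. We record this explicitly.

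**Assumption A.** *The held-out losses in Algorithm 1 are integrable, for finite and for infinite data.*

**Remark** Every bounded loss qualifies. Section 4 shows that the theorem is false if the assumption is dropped.

### 3.2 Leakage with known probability

We first describe the estimator by its action on polynomials.

**Lemma 3.1.** *The estimator is well defined and equals $\sum_i w_i\bar b_i$, for deterministic weights satisfying*

$$\sum_{i=0}^m w_iQ(p_i)=Q(0)\qquad\text{for every polynomial $Q$ of degree at most $n$.} \tag{2}$$

*Proof.* Each $B_j$ vanishes to order exactly $j$ at zero. Hence $B_0,\dots,B_n$ form a basis of these polynomials, and $Q=\sum_j u_jB_j$ has $Q(0)=u_0$. The vector $Au$ lists the values $Q(p_i)$. If $Au=0$, then $Q$ has more than $n$ roots, so $u=0$. Thus $A^\top A$ is invertible. The top row $w^\top$ of $(A^\top A)^{-1}A^\top$ satisfies $w^\top Au=u_0$, which is Eq. 2. □

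**Theorem 3.2** (Barnes and Dubrawski [1]). *Under Assumption A, Algorithm 1 has the following properties.*

1. *Consistency: $\mathbb E|\hat e_0-e_0|\to0$, and hence $\hat e_0\xrightarrow{p}e_0$, as $t,|\hat{\mathcal T}|,|\hat{\mathcal V}|\to\infty$ at any relative rates.*
2. *Unbiasedness: with infinite data, $\mathbb E\,\hat e_0=e_0$ for every $t$.*
3. *Variance: with infinite data, or conditionally on finite data, suppose $\hat b_i$ has variance $\sigma_i^2<\infty$. Then $\operatorname{Var}(\hat e_0)=\sum_{i=0}^m w_i^2\sigma_i^2/t$. For the levels $p_0,\dots,p_n$, that is, for $m=n$, this reads*

$$\operatorname{Var}(\hat e_0)=\sum_{i=0}^n\left[\frac{\displaystyle\sum_{\substack{0\le k_1<\dots<k_n\le n\\ k_1,\dots,k_n\ne i}}p_{k_1}\cdots p_{k_n}}{\displaystyle\prod_{0\le k\le n,\ k\ne i}(p_k-p_i)}\right]^2\frac{\sigma_i^2}{t}. \tag{3}$$

*Proof.* Taking $Q=b$ in Eq. 2 gives

$$\hat e_0-e_0=\sum_{i=0}^m w_i\big(\bar b_i-b(p_i)\big). \tag{4}$$

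Each term tends to zero in mean by Lemma 3.3 below, which proves Statement 1. With infinite data each term has mean zero by Eq. 1, which proves Statement 2.

In Statement 3 all replicates are independent, so the variance is $\sum_i w_i^2\sigma_i^2/t$. When $m=n$, substitute $Q(p)=\prod_{k\ne i}(p_k-p)$ in Eq. 2. Only term $i$ survives:

$$w_i\prod_{k\ne i}(p_k-p_i)=\prod_{k\ne i}p_k. \tag{5}$$

The right side is the numerator in Eq. 3, because that sum chooses $n$ indices out of the $n$ available and so has a single term. □

**Lemma 3.3.** *For each $i$, $\mathbb E|\bar b_i-b(p_i)|\to0$ as $t,|\hat{\mathcal T}|,|\hat{\mathcal V}|\to\infty$.*

*Proof.* Put $\beta=b(p_i)$. In replicate $j$, draw one extra record uniformly from the validation set $\hat{\mathcal V}\setminus\mathcal T'$, and let $L_j$ be the loss on it. Write $\bar L_k=(L_1+\dots+L_k)/k$.

Averaging $\bar L_t$ over the extra draws gives $\bar b_i$. For $k\le t$, the variable $\bar L_t$ is itself the average of the means over all $k$-element sets of replicates, each of which is distributed as $\bar L_k$. Two uses of the triangle inequality give

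$$\mathbb E|\bar b_i-\beta|\ \le\ \mathbb E|\bar L_t-\beta|\ \le\ \mathbb E|\bar L_k-\beta|. \tag{6}$$

Fix $k$. The right side is free of $t$ and involves only $k(n+1)$ draws. Let their *pattern* $\pi$ specify the source of each draw and which draws hit the same record. Draws ignore the values of the records, so given $\pi$, the distinct records drawn are independent and follow their sources. Therefore

$$\mathbb E|\bar L_k-\beta|=\sum_\pi\mathbb P(\pi)\,c_\pi$$

is a finite sum whose conditional means $c_\pi$ are the same for all dataset sizes, including infinite data. They are finite by Assumption A.

The joint law of the sources of the draws is also the same for all sizes. Given the earlier draws, a draw hits any particular record with probability at most $1/N$, where $N=\min(|\hat{\mathcal T}|,|\hat{\mathcal V}|-n)$. The chance of any repeat therefore tends to zero, and each $\mathbb P(\pi)$ tends to its value for infinite data. By Eq. 6,

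$$\limsup\ \mathbb E|\bar b_i-\beta|\ \le\ \mathbb E\left|\frac{Z_1+\dots+Z_k}{k}-\beta\right|,$$

where $Z_j$ denotes $L_j$ for infinite data. The $Z_j$ are IID and integrable with mean $\beta$. Averages of such variables converge to their mean in $L^1$, by the law of large numbers [13, Section 14.5]. Letting $k\to\infty$ finishes the proof. □

**Remark** If the leaked fraction merely tends to $p_0$ in probability, as when records leak independently, then $\mathbb P(\pi)$ has the same limit and Statement 1 persists. For fixed $q_i$, the input $p_0$ affects only the weights, and does so continuously. Replacing it by the realized fraction, or by any consistent estimate, therefore preserves convergence in probability.

### 3.3 Leakage with unknown probability

When $p_0$ is unknown, [1] selects the candidate $\hat p_0$ with the smallest least-squares residual. Theorem 3.3 of [1] derives consistency from its Assumption 1, which says that the vector of expected losses lies outside the column space of $A(\hat p_0)$ for every wrong candidate. The polynomial description shows that this never happens.

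**Proposition 3.4.** *With infinite data, the vector of expected bootstrap losses lies in the column space of $A(\hat p_0)$ for every candidate $\hat p_0<1$.*

*Proof.* Row $i$ has nominal level $\hat p_i=\hat p_0+(1-\hat p_0)q_i$ and true level $p_0+(1-p_0)q_i$. The true level is an affine function of the nominal one. By Eq. 1, the expected loss is then $Q(\hat p_i)$ for a single polynomial $Q$ of degree at most $n$. Expand $Q$ in the basis $B_0,\dots,B_n$. □

**Remark** Theorem 3.3 of [1] thus holds only vacuously. The obstacle is the known non-identifiability of mixture proportions [14]. The triples $(P_{\mathcal T},P_{\mathcal V},p_0)$ and $((1-p_0)P_{\mathcal T}+p_0P_{\mathcal V},P_{\mathcal V},0)$ produce the same infinite data. The bidirectional analogue, Theorem 3.7 of [1], likewise cannot hold without an identifying assumption: when $P_{\mathcal T}=P_{\mathcal V}$, the law of the data does not depend on the leakage probabilities at all.

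### 3.4 Reverse and bidirectional leakage

Lemma 3.3 uses only three properties of the $L_j$. They are exchangeable. Each is a fixed integrable function of a seed and a fixed number of drawn records. Finally, the pattern probabilities converge to those for infinite data. In the variants below we can take $L_j$ to be the whole validation average, with no extra draw. We keep Assumption A throughout.

**Reverse leakage** Here $\hat{\mathcal T}$ is clean, and the validation sample $\mathcal V'$ consists of $n$ draws that have source $P_{\mathcal T}$ with probability $p_i$. To match the target $e_0$, train on $n$ draws from $\hat{\mathcal T}\setminus\mathcal V'$. The expected loss with infinite data is then affine in $p$ and equals $e_0$ at zero. A replicate uses $2n$ draws, so the proof of all three statements applies.

The pseudocode of [1] instead trains on all of $\hat{\mathcal T}\setminus\mathcal V'$ in this direction. Its target is then the learner's limiting loss, which must be assumed to exist. Suppose that

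$$\mathbb E\,|\ell(y,f(x\mid S))-h(x,y)|\to0$$

as an IID sample $S$ from $P_{\mathcal T}$ grows, for an independent record $(x,y)$ from either source. Here $h$ is integrable and may depend on the seed. Given the drawn indices, the training set is such a sample, has size at least $|\hat{\mathcal T}|-n$, and is independent of $\mathcal V'$. Replacing each loss by $h$ therefore changes $\bar b_i$ by $o(1)$ in mean, uniformly in $t$. The theorem follows with target $\mathbb E_{P_{\mathcal V}}h$.

**Bidirectional leakage** Following Section 3.4 of [1], draw $n_{\mathcal T}$ training and $n_{\mathcal V}$ validation records independently from mixtures of the two datasets, with known wrong-source probabilities $p_i$ and $s_j$. Use a product grid with more than $n_{\mathcal T}$ distinct values $p_i$ and more than $n_{\mathcal V}$ distinct values $s_j$. Such a grid exists exactly when the two datasets contain the sources in different proportions. The next statement corresponds to Theorem 3.6 of [1].

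**Corollary 3.5.** *The bidirectional estimator converges in mean to the uncorrupted loss for training size $n_{\mathcal T}$, and is unbiased with infinite data.*

*Proof.* The joint binomial matrix is the Kronecker product of two matrices of the form $A$. Its least-squares inverse is the Kronecker product of theirs, so $\hat e_0=\sum_{i,j}w_iw'_j\bar b_{ij}$. The expected loss $b(p,s)$ with infinite data has degree at most $n_{\mathcal T}$ in $p$ and at most one in $s$. Applying Eq. 2 in each variable gives

$$\hat e_0-b(0,0)=\sum_{i,j}w_iw'_j\big(\bar b_{ij}-b(p_i,s_j)\big).$$

Each term is centered with infinite data. Each tends to zero in mean by the proof of Lemma 3.3, with $n_{\mathcal T}+n_{\mathcal V}$ draws per replicate. □

## 4 Worked examples

Our statement of Theorem 3.2 spells out three conventions that [1] leaves implicit. The following examples show that none can be omitted. All have $p_0=0$, so Eq. 5 gives $\hat e_0=\bar b_0$ whenever $m=n$.

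**Example I** *Losses must be integrable.* Take $m=n=2$, atomless sources and $\ell(y,u)=|u|$. Let $f$ output a Cauchy random variable if its two training records coincide, and zero otherwise. Then $e_0=0$. At every finite dataset size, however, the replicates $\hat b_0$ are IID and nonnegative with infinite mean, so $\hat e_0\to\infty$ almost surely as $t\to\infty$. Consistency fails if $t$ grows quickly enough.

**Example II** *Eq. 3 concerns the square system.* Take $n=1$ and levels $0,\frac12,1$. Least squares gives $w=(\frac56,\frac13,-\frac16)$. If the loss depends only on the seed and has variance $\sigma^2>0$, then $\operatorname{Var}(\hat e_0)=5\sigma^2/(6t)$. Eq. 3 would give $\sigma^2/t$.

**Example III** *With finite data, the variance is conditional.* Take $m=n$ and $\ell(y,u)=y$, with nonconstant binary labels. Then $\hat e_0$ is the mean label in $\hat{\mathcal V}$ for every $t$. Its unconditional variance is positive and does not decay with $t$.

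## 5 Extensions

The proof of Lemma 3.3 also gives a finite-sample bound. For losses in $[0,1]$,

$$\mathbb E(\hat e_0-e_0)^2\le\Big(\sum_i|w_i|\Big)^2\left(\frac1t+\frac{(n+1)(2n+1)}{N}\right). \tag{7}$$

To see this, use Jensen's inequality and exchangeability to obtain

$$\mathbb E(\bar b_i-\beta)^2\le\mathbb E(\bar L_t-\beta)^2\le\frac1t+\big|\mathbb E(L_1-\beta)(L_2-\beta)\big|.$$

The last product ranges over an interval of length at most one, and has mean zero with infinite data. The pattern laws for finite and infinite data differ in total variation by the probability of a repeat among $2n+2$ draws. The last term is therefore at most $\binom{2n+2}{2}/N$. Minkowski's inequality applied to Eq. 4 now gives Eq. 7.

The weights can be large. On the grid $p_i=p_0+i\delta$ with $m=n$, the product on the left of Eq. 5 has absolute value $\delta^n\,i!\,(n-i)!$. The right side is at least $\prod_{k=0}^np_k\ge p_0\delta^n n!$. Hence $|w_i|\ge p_0\binom ni$, and

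$$\operatorname{Var}(\hat e_0)\ge p_0^2\binom{2n}{n}\frac{\min_i\sigma_i^2}{t}.$$

Similar exponential growth is known in zero-noise extrapolation [6]. It helps explain why the experiments in [1] benefit from regularization.

## 6 Conclusions

We have given an elementary proof of the main B3 theorem. A single polynomial identity yields both unbiasedness and the variance formula. Comparing $t$ replicates with a fixed number $k$ yields consistency under a first moment, with no restriction on how $t$ and the datasets grow. The same steps cover reverse and bidirectional leakage with known probabilities, and the polynomial description shows why the residual cannot identify an unknown one.
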